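# Topological invariants of the equipotential foliation in several complex variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vlasenko observed that in one variable the equipotential foliation of a superattracting basin is a topological invariant. We prove this in every dimension for germs with nondegenerate leading homogeneous part, provided the induced map of projective space has empty exceptional set, which is the generic case. In dimension two this condition is also necessary. We also show that a holomorphic germ topologically conjugate to a direct sum of nondegenerate homogeneous maps of degrees at least two is holomorphically conjugate to such a sum. In dimension two, a germ with nondegenerate leading part has a Böttcher coordinate as soon as the critical value set of every iterate is topologically a complex cone.

**Keywords:** holomorphic maps, topological conjugacy, neutral section, Green's function, Böttcher coordinate

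**UDC** 517

## Introduction.

Green's function of a superattracting point is defined analytically, so a continuous change of coordinates need not obviously respect its level sets. In one variable it does. Vlasenko [15] deduces this from Böttcher's theorem: near the fixed point, each equipotential is the closure of a set of points whose orbits eventually merge. The same mechanism appears in McMullen and Sullivan [11], and the case of polynomial basins of infinity is treated by Wang [16, Lemma 2.1]. For the one-variable background see [12].

In several variables Green's function still exists for germs with nondegenerate leading part (Hubbard and Papadopol [9]), but this argument breaks down. Böttcher's theorem fails, and points with merging orbits need not be dense in an equipotential. We show that the equipotentials are nevertheless topological invariants in every dimension, if the induced map of projective space has empty exceptional set. In dimension two the condition is exact, so superattraction alone is no longer enough.

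Merging orbits also detect Böttcher coordinates. Buff, Epstein and Koch [5] characterized the existence of such a coordinate by holomorphic vector fields. Abate [1, (OP8)] asked when a germ whose postcritical set is a topological cone is *topologically* conjugate to its leading part, and whether nondegeneracy of that part suffices. For a nondegenerate leading part we answer the first question in all dimensions: this happens exactly when the germ is holomorphically conjugate to it. We answer the second affirmatively in dimension two, with the cone condition imposed on the critical values of each iterate. We do not settle the second question in higher dimensions.

## Preliminaries.

A homogeneous polynomial map $H$ is *nondegenerate* if $H^{-1}(0)=\{0\}$.

**Definition 1.** A holomorphic germ $f:(\mathbb C^n,0)\to(\mathbb C^n,0)$ is *regular* of degree $d\ge2$ if
$$f(z)=H(z)+O(|z|^{d+1}),$$
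where the *leading part* $H$ is nondegenerate and homogeneous of degree $d$. We denote by $g$ the endomorphism of $\mathbb P^{n-1}$ induced by $H$.

For $n=1$ every nonconstant superattracting germ is regular. Green's function $G=\lim d^{-k}\log|f^k|$ of a regular germ is plurisubharmonic near $0$ and continuous off $0$. It satisfies $G\circ f=dG$ and $G=\log|z|+O(1)$; see [9] or [5, Lemma 8]. Its level sets are the *equipotentials*. For $c\ll0$, the set $U_c=\{G<c\}$ is a small neighbourhood of $0$ with $f(U_c)\subset U_c$.

**Definition 2** (following [15]). The *neutral section* of $z\in U_c$ is
$$O^\perp(z)=\{w\in U_c:\ f^k(w)=f^k(z)\text{ for some }k\ge0\}.$$

The function $G$ is constant on $O^\perp(z)$. Passing to an iterate of $f$ changes neither $G$ nor the neutral sections. Since the maps $f^k$ are open,
$$w\in\overline{O^\perp(z)}\quad\Longrightarrow\quad O^\perp(w)\subset\overline{O^\perp(z)}.\tag{1}$$

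**Definition 3.** The *exceptional set* $\mathcal E(g)$ is the largest proper algebraic subset of $\mathbb P^{n-1}$ that equals its own preimage under $g$. For $n=1$ it is empty.

This set exists, and it is empty for a nonempty Zariski open set of maps $g$ of each degree [6, 7]. For $n=2$ it is nonempty exactly when $g$ is Möbius conjugate to a polynomial or to $w\mapsto w^{-d}$ [12].

**Definition 4** ([5]). A map of $E=E_1\oplus\dots\oplus E_p$ is *quasihomogeneous* if it is a direct sum $H_1\oplus\dots\oplus H_p$ of nondegenerate homogeneous maps $H_j:E_j\to E_j$ of degrees $d_j\ge2$. A germ $f$ is *adapted*, with this quasihomogeneous part, if its components satisfy
$$f_j(v)=H_j(v_j)+O(|v|\,|v_j|^{d_j}).$$

Regular germs are the adapted germs with $p=1$. We write $E_j^\top=\{v_j=0\}$.

## Topological invariants in a superattracting basin.

We use the following known result in place of Böttcher's theorem.

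**Theorem 1** (Briend–Duval [3, 4], Dinh–Sibony [6, §1.4]). *Let $g$ be an endomorphism of $\mathbb P^m$ of degree $d\ge2$, with $m\ge1$. There is a probability measure $\mu$ such that $d^{-mk}(g^k)^*\delta_a\to\mu$ for every $a\notin\mathcal E(g)$. The support of $\mu$ contains a repelling periodic point.*

The next theorem describes the equipotentials in purely topological terms.

**Theorem 2.** *Let $f$ be a regular germ with $\mathcal E(g)=\varnothing$. For $c\ll0$, two points $z,z'\in U_c\setminus\{0\}$ satisfy $G(z)=G(z')$ if and only if the closures of $O^\perp(z)$ and $O^\perp(z')$ meet.*

*Proof.* If the closures meet, then $G(z)=G(z')$ by continuity. For the converse, we find in each equipotential a circle that lies in the closure of every neutral section of that equipotential. For $n=1$ this follows from Böttcher's theorem, so let $n\ge2$.

Blow up the origin, and let $\Pi\simeq\mathbb P^{n-1}$ be the exceptional divisor. Since $H$ is nondegenerate, $f$ lifts to a holomorphic map near $\Pi$, still denoted $f$, which equals $g$ on $\Pi$. The lift has finite fibres, so it is open.

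Take a repelling periodic point $q\in\operatorname{supp}\mu$. After passing to an iterate, $q$ is fixed. In local coordinates $(w,t)$ centred at $q$, with $\Pi=\{t=0\}$,
$$f(w,t)=\big(g(w)+O(t),\ t^d u(w,t)\big),\qquad u(0,0)\neq0,\qquad G=\log|t|+O(1).$$
Thus $q$ is a saddle, with $n-1$ expanding eigenvalues and one zero eigenvalue. Its local stable manifold $\Gamma$ is an invariant holomorphic disc transverse to $\Pi$. It contains every point whose forward orbit stays sufficiently close to $q$. (Such discs are studied at infinity in [2].)

In a Böttcher coordinate $\tau$ on $\Gamma$, we have $f(\tau)=\tau^d$ and $G=\log|\tau|$. So for $s\ll0$ the set $\Gamma_s=\Gamma\cap\{G=s\}$ is a circle, and
$$\Gamma_s\subset\overline{O^\perp(w)}\quad\text{for every }w\in\Gamma_s.\tag{2}$$

Choose a small box $V=B\times\Delta$ around $q$ such that $g(B)\supset\overline B$ and every orbit contained in $\overline V$ lies on $\Gamma$. The open sets $g^j(B)$ increase with $j$. They cover $\Pi$ by Theorem 1, because $\mathcal E(g)=\varnothing$. Hence $g^j(B)=\Pi$ for some $j$. The open sets $f^j(V)$ and $f(V)$ contain $\Pi$ and $\overline B\times\{0\}$ respectively. So for $c\ll0$,
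$$f^j(V)\supset U_{d^jc},\qquad f(V)\supset V\cap U_{dc}.\tag{3}$$

Let $G(z)=s<c$ and $k\ge1$. By the first inclusion, $f^{k+j}(z)=f^j(y)$ for some $y\in V$, and $G(y)=d^ks$. Applying the second inclusion $k$ times gives a point $z_k$ with
$$f^k(z_k)=y,\qquad z_k,f(z_k),\dots,f^k(z_k)\in V.$$
In particular $z_k\in O^\perp(z)$. A limit point of $(z_k)$ has potential $s$, and its whole orbit lies in $\overline V$. It therefore belongs to $\Gamma_s$. By (1) and (2), $\Gamma_s\subset\overline{O^\perp(z)}$. ∎

In two further settings Green's function is defined globally. On the basin of a regular fixed point of a holomorphic self-map of a complex manifold, it is extended by $G=d^{-k}G\circ f^k$. A polynomial endomorphism of $\mathbb C^n$ of degree $d\ge 2$ is called regular if its part of top degree is nondegenerate. In that case $G=\lim d^{-k}\log^+|f^k|$, and $g$ denotes the map induced on the hyperplane at infinity [2].

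**Theorem 3.** *Let $f,f'$ be regular germs with Green's functions $G,G'$, and suppose $\mathcal E(g)=\varnothing$. Let $h$ be a germ of homeomorphism of $(\mathbb C^n,0)$ with $h\circ f=f'\circ h$. Then there is an increasing homeomorphism $\varphi$ of $(-\infty,0)$ such that, near $0$,*
$$G'\circ h=\varphi\circ G,\qquad \varphi(ds)=d\varphi(s).\tag{4}$$
*If $h$ extends to a conjugacy between basins, (4) holds on the whole basin, with $\varphi(-\infty)=-\infty$.*

*The same conclusion holds on $\mathbb C^n$, with $\varphi$ an increasing homeomorphism of $[0,\infty)$, if $f,f'$ are regular polynomial endomorphisms, $\mathcal E(g)=\varnothing$, and $h$ is a homeomorphism of $\mathbb C^n$ conjugating them.*

*Proof.* The local degree $d^n$ is a topological invariant, so $f$ and $f'$ have the same degree. The function $G'\circ h$ is continuous off $0$ and constant on neutral sections. By Theorem 2 it equals $\varphi\circ G$ near $0$. The function $\varphi$ is continuous because $G:U_c\setminus\{0\}\to(-\infty,c)$ is proper and onto. The conjugacy equation gives $\varphi(ds)=d\varphi(s)$.

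The maximum principle for $G'$ on $h(U_t)$ shows that $\varphi(s)\le\varphi(t)$ for $s<t$. Suppose $\varphi(s)=\varphi(t)$. Then $G'$ is constant on $h(\{s\le G\le t\})$. Extend $G'$ from $h(U_t)$ to $\mathbb C^n$ by this constant. The result is a nonconstant plurisubharmonic function that is bounded above, which is impossible. So $\varphi$ is strictly increasing. The functional equations extend $\varphi$ to $(-\infty,0)$ and extend (4) to the basin.

For a polynomial endomorphism, let $\Pi$ be the hyperplane at infinity. The map has the same local form along $\Pi$, and $-G=\log|t|+O(1)$. So the proof of Theorem 2 applies with $-G$ in place of $G$. The homeomorphism $h$ preserves boundedness of orbits, so it maps $\{G=0\}$ onto $\{G'=0\}$. The rest of the argument is unchanged, using the sets $\{G<t\}$. ∎

Nothing more can be said about $\varphi$ in general. For $f=f'=H$, any such $\varphi$ is realized by $h(z)=e^{\varphi(G(z))-G(z)}z$.

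The hypothesis on $\mathcal E(g)$ cannot be dropped for any $n\ge2$. Indeed, $(z_1|z_1|,z_2,\dots,z_n)$ commutes with $(z_1^d,\dots,z_n^d)$. In dimension two the hypothesis is necessary for every germ.

**Theorem 4.** *Let $f$ be a regular germ of $(\mathbb C^2,0)$. Its equipotential foliation is preserved by all germs of homeomorphisms commuting with $f$ if and only if $\mathcal E(g)=\varnothing$.*

*Proof.* Sufficiency is Theorem 3. Suppose $\mathcal E(g)\ne\varnothing$. In suitable linear coordinates $z=(x,y)$, one of the following holds:

(i) $H=(x^d,\ y^d+xb(x,y))$, with $b$ homogeneous of degree $d-1$;

(ii) $H=(y^d,x^d)$.

Let $\sigma$ be the identity in case (i) and the exchange of coordinates in case (ii). Put $M(x,y)=\sigma(x^d,y^d)$. We first conjugate $f$ to $M$ on a wedge, by the usual infinite product. Böttcher coordinates on wedges were constructed for skew products by Ueno [14].

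Put $r(z)=\log|x|/\log|y|$. For a closed interval $J\subset(1,1+1/d)$, let $W(J)$ be the germ at $0$ of $\{xy\ne0,\ r\in J\}$. In case (ii), add its image under $\sigma$, and redefine $r$ there as $r\circ\sigma$. Fix nondegenerate intervals $J_0\subset J_1\subset J_2\subset J_3$ of this kind, each in the interior of the next.

On $W(J_3)$, each component of $f$ differs from that of $M$ by a relative error $O(|z|^\kappa)$, for some $\kappa>0$. With coordinatewise products and exponentials, we can therefore write
$$f(z)=M\big(ze^{\eta(z)}\big),\qquad \eta\text{ holomorphic},\quad \eta=O(|z|^\kappa).$$
Let $\ell(z)=(\log|x|,\log|y|)$. As long as the orbit stays in $W(J_3)$,
$$d^{-k}\sigma^k\ell(f^kz)=\ell(z)+\sum_{i<k}d^{-i}\sigma^i\operatorname{Re}\eta(f^iz)=\ell(z)+o(1).$$
By induction, small points of $W(J_2)$ never leave $W(J_3)$. On $W(J_2)$ the map
$$\Phi(z)=z\exp\sum_{i\ge0}d^{-i}\sigma^i\eta(f^iz)$$
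is thus defined, and $\Phi\circ f=M\circ\Phi$.

In logarithmic coordinates $\Phi=\mathrm{id}+o(1)$. By Cauchy's estimates this also holds in the $C^1$ sense on any narrower wedge. Hence $\Phi$ is injective on $W(J_1)$, and its image contains $W(J_0)$. Put $S=W(J_1)\cap\Phi^{-1}(W(J_0))$.

We claim that, near $0$, $z\in S$ if and only if $f(z)\in S$. Since $M$ preserves $r$, the direct implication follows from the formulas above. Conversely, let $f(z)\in S$ and $\rho=r(f(z))$. The smaller coordinate of $f(z)$ is comparable to $|z|^{d\rho}$, which is much larger than $|z|^{d+1}$. This coordinate equals $x^d+O(|z|^{d+1})$, or possibly $y^d+O(|z|^{d+1})$ in case (ii). So the corresponding coordinate of $z$ is comparable to $|z|^\rho$, and $z\in W(J_1)$. Now $M(\Phi(z))=\Phi(f(z))\in W(J_0)$ gives $z\in S$.

Take a continuous function $\beta\ge0$ on $J_0$ that vanishes at the endpoints but not identically. On $W(J_0)$ put
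$$T(x,y)=\big(x|x|^{\beta(r)},\ y|y|^{\beta(r)}\big).$$
This is a germ of homeomorphism that preserves $r$ and commutes with $M$. Define $h=\Phi^{-1}T\Phi$ on $S$ and $h=\mathrm{id}$ elsewhere. By the claim, $h$ is a germ of homeomorphism commuting with $f$.

On $S$, the function $G$ is the logarithm of the larger modulus of the two coordinates of $\Phi$. Therefore $G\circ h=(1+\beta(r\circ\Phi))\,G$ on $S$. The factor is nonconstant on every small equipotential, so none of them is mapped into an equipotential. ∎

## Topological invariance of Böttcher coordinates.

For a homogeneous map, rotations by $d^k$-th roots of unity preserve neutral sections. We shall see that any topological conjugacy to a holomorphic germ makes these rotations holomorphic. The difficulty is that it might reverse the direction of rotation in some coordinates only, as $(x,\bar y)$ does for $(x^d,y^d)$. Two lemmas show that this forces a splitting.

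Let $H=\bigoplus H_j$ be quasihomogeneous on $E\simeq\mathbb C^n$. Let $f$ be any holomorphic germ with $h\circ H=f\circ h$, where $h$ is a germ of homeomorphism fixing $0$. Then $f$ is finite. A critical set is the set where the map is not locally injective. Hence, for each $N$, $h$ maps the hypersurface germ
$$D=\bigcup_{a,b\le N}H^{-a}\big(H^b(\operatorname{Crit}H)\big)$$
onto the hypersurface germ $D'$ defined in the same way by $f$. The components of $D$ have the form $A\times E_j^\top$, where $A\subset E_j$ is an irreducible conical hypersurface. Call $A$ *marked* if it occurs for some $N$. Images of marked hypersurfaces under $H_j$, and components of their preimages, are marked.

The preimage under $h$ of an analytic set of codimension $k$ has topological dimension at most $2n-2k$. So it is nowhere dense in a connected complex manifold of codimension $k-1$, and does not disconnect it [10, Ch. IV]. We may thus choose points that are generic for both $D$ and $D'$.

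At such a point of $A\times E_j^\top$, both $D$ and $D'$ are smooth, and $h$ sends the positive meridian to $\varepsilon$ times the positive meridian in local homology, with $\varepsilon=\pm1$. This *sign* is locally constant, so it depends only on $A$. At generic points, $H$ and $f$ both have the normal form $(u,s)\mapsto(u^e,s)$, with the same local degree $e$. Consequently
$$\varepsilon(H_j(A))=\varepsilon(A),\tag{5}$$
and the Jacobians of $H$ and $f$ vanish to the same order $e-1$ along corresponding components.

The first lemma is a form of the classical chirality of algebraic links.

**Lemma 1.** *Let $S\subset E_j$ be a finite union of marked hypersurfaces. Let $Z$ be a component of the intersection of two of them that have opposite signs. At a generic point of $Z$, the set $S$ consists of exactly two smooth transverse branches.*

*Proof.* Choose $N$ with $S\times E_j^\top\subset D$, and take Whitney stratifications of $D$ and $D'$. Choose a generic $z\in Z\times E_j^\top$ such that $h(z)$ avoids the strata of codimension at least three. By topological triviality along strata, the embedded germs $(D,z)$ and $(D',h(z))$ are topologically products of reduced plane curve germs $C$ and $C'$ with $\mathbb R^{2n-4}$.

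The map $h$ identifies the local fundamental groups of the complements, which are the groups of the links of $C$ and $C'$. On homology it sends the $r\ge2$ meridians of $C$ to those of $C'$, with signs $\varepsilon_1,\dots,\varepsilon_r$ that are not all equal. The multivariable Alexander polynomials therefore satisfy, up to a unit,
$$\Delta_C(t_1,\dots,t_r)=\Delta_{C'}(t_1^{\varepsilon_1},\dots,t_r^{\varepsilon_r}).$$

The Alexander polynomial of a plane curve germ with $r\ge2$ branches is a product of integer powers of binomials $t^m-1$, where all entries of $m\in\mathbb Z^r$ are positive [8, Theorem 12.1]. So each irreducible factor over $\mathbb C$ on the left has the form $t^m-\zeta$ with $m$ positive. On the right, each factor has this form with $m$ of mixed signs. Two such factors are never associates, so $\Delta_C$ has no irreducible factors.

The characteristic polynomial of the monodromy of $C$ is $(t-1)\Delta_C(t,\dots,t)$, up to a unit [13, Lemma 10.1]. Hence $C$ has Milnor number one and is a node. ∎

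Call a homogeneous map *decomposable* if it is a direct sum of self-maps of two nonzero complementary subspaces.

**Lemma 2.** *If $\operatorname{Crit}H_j$ has components of both signs, then $H_j$ is decomposable.*

*Proof.* Write $P=H_j$, $V=E_j$ and $R=\mathbb C[V]$. Let $Q$ be $P$ or $P\circ P$. Let $M_Q$ be the module of polynomial one-forms on $V$ modulo the differentials of the components of $Q$. Grade it so that constant forms have degree zero.

This module is presented by a square matrix with nonzero determinant. It is therefore Cohen–Macaulay, with support $\operatorname{Crit}Q$. Write $\operatorname{Crit}Q=C_Q^+\cup C_Q^-$ according to signs. Let $M_Q^\pm$ be the graded submodule of elements supported in $C_Q^\pm$.

*Step 1: $M_Q=M_Q^+\oplus M_Q^-$.* The intersection is zero, because $M_Q$ has no associated primes of codimension two. The decomposition clearly holds locally outside $C_Q^+\cap C_Q^-$.

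Let $Z$ be a component of this intersection, and put $B=Q(\operatorname{Crit}Q)$. By Lemma 1 and (5), near a generic point of $Z$ and near its image,
$$Q^{-1}(B)=\{uv=0\},\qquad B=\{u'v'=0\}.$$
Here $u,u'$ define the positive branches and $v,v'$ the negative ones. By (5), $u'\circ Q$ vanishes only on $\{u=0\}$, and $v'\circ Q$ only on $\{v=0\}$. Also $Q|_Z$ is generically an immersion. So in suitable local coordinates $Q(u,v,s)=(u^a,v^b,s)$, and the decomposition holds there too.

The projection onto the positive summand is thus defined outside an algebraic set of codimension at least three in $V$. Along that set $M_Q$ has depth at least two, so its sections extend uniquely across it. Hence the projection extends, which proves Step 1.

*Step 2: block form.* The relations have positive degree, so $(M_Q)_0=V^*$. Step 1 gives linear coordinates $(x,y)$ on a decomposition $V=V^+\oplus V^-$ such that the forms $dx$ generate $M_Q^+$ and the forms $dy$ generate $M_Q^-$. Both summands are nonzero.

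If $\alpha\,dx+\beta\,dy$ is a relation, then so are $\alpha\,dx$ and $\beta\,dy$. The relations of lowest degree are the forms $d(\lambda\circ Q)$ with $\lambda\in V^*$. It follows that, for some decomposition $V=W_Q^+\oplus W_Q^-$,
$$Q(x,y)=Q^+(x)+Q^-(y),\qquad Q^\pm:V^\pm\to W_Q^\pm.$$
The maps $Q^\pm$ are finite and onto. Moreover $C_Q^+=\operatorname{Crit}Q^+\times V^-$, and similarly for $C_Q^-$.

*Step 3: the source and target decompositions agree.* The natural surjection $M_{P\circ P}\to M_P$ is the identity in degree zero and respects signs. So the spaces $V^\pm$ are the same for $P$ and $P\circ P$.

Put $W^\pm=W_P^\pm$ and $Q=P\circ P$. From
$$P\big(P^+(x)+P^-(y)\big)=Q^+(x)+Q^-(y)$$
we see that $P$ is also in block form on $W^+\oplus W^-$, with blocks $P|_{W^\pm}:W^\pm\to W_Q^\pm$. We also see that $Q^\pm=P|_{W^\pm}\circ P^\pm$.

By the chain rule, the preimage under $P$ of $\operatorname{Crit}(P|_{W^+})\times W^-$ lies in $C_Q^+$. By (5), all components of $\operatorname{Crit}(P|_{W^+})\times W^-$ are positive. The constant forms vanishing on $W^-$ are supported on this set in $M_P$. They therefore belong to $M_P^+$ and vanish on $V^-$. Thus $V^-\subset W^-$, and likewise $V^+\subset W^+$. So $W^\pm=V^\pm$ and $P=P^+\oplus P^-$. ∎

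**Theorem 5.** *A holomorphic germ $f$ that is topologically conjugate at the origin to a quasihomogeneous map is holomorphically conjugate to a quasihomogeneous map. If in addition $f$ is adapted, in particular if it is regular, then it is conjugate to its own quasihomogeneous part by a biholomorphic germ tangent to the identity.*

*Proof.* Keep the notation above. Refine the decomposition of $H$ until no $H_j$ is decomposable, and put $n_j=\dim E_j$.

The torus $\mathbb T=(S^1)^p$ acts on $E$ by scalars on each $E_j$. Write $t^{\mathbf d}=(t_j^{d_j})_j$, so that $H(tv)=t^{\mathbf d}H(v)$. Let $U$ be a small product of balls in the spaces $E_j$, with $H(U)\subset U$. On $h(U)$ put $R_t=h\circ t\circ h^{-1}$. Then
$$f\circ R_t=R_{t^{\mathbf d}}\circ f.\tag{6}$$

*The action is holomorphic.* Suppose $t_j^{d_j^k}=1$ for all $j$. Then $f^k\circ R_t=f^k$. So the homeomorphism $R_t$ preserves $\operatorname{Crit}f^k$, and off this set it is locally a branch of $f^{-k}\circ f^k$. By Riemann's extension theorem it is holomorphic. Such $t$ are dense in $\mathbb T$, and locally uniform limits of holomorphic maps are holomorphic. Hence every $R_t$ is holomorphic.

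Cartan's average $\int_{\mathbb T}DR_t(0)^{-1}R_t\,dt$ linearizes the action. After a holomorphic change of coordinates and shrinking $U$, we may assume that all $R_t$ are linear and diagonal.

*The weights are $0$ or $\pm1$.* The $j$-th circle of $\mathbb T$ has a fixed set of real codimension $2n_j$ and acts freely outside it. Both properties are topological. So in the action $R$ this circle has exactly $n_j$ nonzero weights, each equal to $\pm1$. Let $E'_j$ be the span of the corresponding axes. The origin is an isolated fixed point of $\mathbb T$, so every axis lies in some $E'_j$. Since $\sum n_j=n$, we get $\mathbb C^n=\bigoplus E'_j$.

*The weights on $E'_j$ are equal.* By Lemma 2, all components of $\operatorname{Crit}H_j$ have the same sign $\varepsilon$. Let $\gamma$ be an orbit of the $j$-th circle in $U\setminus\operatorname{Crit}H$. It lies in a slice parallel to $E_j$. So it is homologous in $U\setminus\operatorname{Crit}H$ to an integer combination of meridians of components of $\operatorname{Crit}H_j\times E_j^\top$.

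Along each such meridian, the winding number of $(\det Df)\circ h$ is $\varepsilon$ times that of $\det DH$. Along $\gamma$, the function $\det DH$ winds $n_j(d_j-1)$ times. Thus $\det Df$ winds $\varepsilon n_j(d_j-1)$ times along $h(\gamma)$.

On the other hand, let $\omega$ be the sum of the weights of the $j$-th circle. For $t$ in this circle, differentiating (6) gives
$$\det Df(R_tz)=t^{(d_j-1)\omega}\det Df(z).$$
Hence $\omega=\varepsilon n_j$, and all weights on $E'_j$ equal $\varepsilon$.

Now (6) says that every monomial in the $E'_j$-component of $f$ has degree $d_j$ in the variables of $E'_j$ and degree zero in the others. As $f$ is finite, it is quasihomogeneous. This proves the first assertion.

*The adapted case.* Now let $\bigoplus H_j$, on $\bigoplus E_j$, denote the quasihomogeneous part of an adapted germ $f$. We have $\Phi\circ f\circ\Phi^{-1}=H'$ with $H'$ quasihomogeneous. After a linear conjugation, $D\Phi(0)=\mathrm{id}$.

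Each $E_j^\top$ equals its preimage under $f$ near $0$ [5, Lemma 1]. So the smooth germ $\Phi(E_j^\top)$ has the same property for $H'$. It is then invariant under the roots of unity used above, and hence under the whole torus associated with $H'$. A smooth holomorphic germ invariant under scalar rotations is linear. Therefore $\Phi(E_j^\top)=E_j^\top$, and this subspace is invariant under the torus.

It follows that $\Phi_j(v)=v_j+O(|v||v_j|)$, and so
$$H'_j(v)=H_j(v_j)+O(|v||v_j|^{d_j}),\tag{7}$$
where the subscript $j$ denotes the component in $E_j$. The space $E_j=\bigcap_{i\ne j}E_i^\top$ is invariant under the torus, so it is spanned by its intersections with the summands of $H'$. By (7), $|H'(v)|\asymp|v|^{d_j}$ on $E_j$ near $0$. So only summands of degree $d_j$ occur.

Hence, for each $k$, the summands of $H'$ of degree $k$ span exactly $\bigoplus_{d_j=k}E_j$. The component $H'_j$ is thus homogeneous of degree $d_j$, and the error term in (7) vanishes. ∎

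Every analytic obstruction to a Böttcher coordinate is therefore a topological obstruction. Hubbard and Papadopol [9] showed by example that a germ need not be topologically conjugate to its leading part. Theorem 5 shows that this is typical for every nondegenerate leading part.

**Corollary.** *Let $n\ge2$, and let $H$ be nondegenerate and homogeneous of degree $d\ge2$. For $K$ outside a proper linear subspace of the homogeneous maps of degree $d+1$, no germ $H+K+O(|z|^{d+2})$ is topologically conjugate to a quasihomogeneous map.*

*Proof.* Otherwise Theorem 5 gives $\Phi\circ f=H\circ\Phi$ with $\Phi=\mathrm{id}+\phi+O(|z|^3)$ and $\phi$ quadratic. Comparing terms of degree $d+1$ gives $K=DH\cdot\phi$. The space of quadratic maps has smaller dimension than the space of maps of degree $d+1$. ∎

In dimension two, the topology of the critical values already suffices.

**Theorem 6.** *Let $f$ be a regular germ of $(\mathbb C^2,0)$ with leading part $H$. The following are equivalent.*

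(a) *$f$ is holomorphically conjugate to $H$.*

(b) *$f$ is topologically conjugate to $H$.*

(c) *For every $k\ge1$, the germ of the critical value set of $f^k$ is the image of a union of complex lines through $0$ under a germ of homeomorphism of $(\mathbb C^2,0)$.*

*Proof.* Clearly (a) implies (b), and (b) implies (c). Assume (c), and put $\zeta_k=e^{2\pi i/d^k}$.

*Rotations.* The embedded topological type of a plane curve germ determines the multiplicities and intersection numbers of its branches. So the critical value set of $f^k$ consists of smooth, pairwise transverse branches. After blowing up $0$, they become disjoint discs transverse to the exceptional curve $\Pi$.

Choose a small smooth tubular neighbourhood of $\Pi$ in which these discs are fibres. The map $f^k$ is a covering over the complement of $\Pi$ and the discs. Lift one full positive rotation of the fibres through this covering. The resulting deck transformation is holomorphic. By Riemann's theorem it extends to a biholomorphic germ $\tau_k$ of $(\mathbb C^2,0)$ with $f^k\circ\tau_k=f^k$.

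Along the first $k$ steps of the orbit of a generic point of $\Pi$, choose local coordinates in which each step is $(w,t)\mapsto(w,t^d)$. At the initial point, $\tau_k$ is then $(w,t)\mapsto(w,\zeta_kt)$. The same description applies to $\tau_{k-1}$ at the first two points of the orbit. By analytic continuation,
$$D\tau_k(0)=\zeta_k\,\mathrm{id},\qquad \tau_k^d=\tau_{k-1},\qquad f\circ\tau_k=\tau_{k-1}\circ f,$$
where $\tau_0=\mathrm{id}$.

*A formal conjugacy.* Averaging gives germs $\Phi_k$, tangent to the identity, with $\Phi_k\circ\tau_k=\zeta_k\Phi_k$. The germ $\Phi_{k+1}\circ\Phi_k^{-1}$ commutes with multiplication by $\zeta_k$, so it equals $\mathrm{id}+O(|z|^{d^k+1})$. Thus $\Phi_k$ converges formally to a series $\Phi$.

The germ $f_k=\Phi_k\circ f\circ\Phi_k^{-1}$ satisfies $f_k(\zeta_kz)=\zeta_k^df_k(z)$. Hence $f_k=H+O(|z|^{d+d^k})$, and $\Phi\circ f=H\circ\Phi$. By Euler's identity, the formal vector field $\xi=(D\Phi)^{-1}\Phi=z+\cdots$ satisfies
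$$Df\cdot\xi=d\,\xi\circ f.\tag{8}$$
By [5, Theorem 1], a convergent solution of (8) of the form $z+O(|z|^2)$ implies (a). It remains to prove that $\xi$ converges.

*Convergence.* Let $\nu$ be the order of $\det Df$. Choose linear coordinates in which this series contains the monomial $x^\nu$. Let $\mathcal Q$ be the operator taking the quotient in Weierstrass division by $\det Df$. It lowers order by at most $\nu$.

Use the norm $\|\sum c_{ab}x^ay^b\|=\sum|c_{ab}|r^a(\delta r)^b$. Choose $\delta$, and then $r$, so small that $\mathcal Q$ is bounded, the entries of $Df$ have finite norm, and the two components of $f$ have norms at most $r/2$ and $\delta r/2$. For a series $\eta$ of order at least $N$ we then have $\|\eta\circ f\|\le2^{-N}\|\eta\|$.

So, for large $N$, the operator
$$L\eta=d\,\mathcal Q\big(\operatorname{adj}(Df)\cdot(\eta\circ f)\big)$$
strictly raises the order of such series and has norm less than one on them. Write $\xi=\xi_0+\eta$, with $\xi_0$ a polynomial and $\eta$ of order at least $N$. By (8),
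$$\eta-L\eta=\mathcal Q\big(\operatorname{adj}(Df)\cdot(d\,\xi_0\circ f-Df\cdot\xi_0)\big).$$
The right side, which we call $\theta$, has finite norm and order at least $N$. Therefore $\eta=\sum_{i\ge0}L^i\theta$ has finite norm. ∎

## References

1. M. Abate, *Open problems in local discrete holomorphic dynamics*, arXiv:1107.4876.
2. E. Bedford, M. Jonsson, *Dynamics of regular polynomial endomorphisms of $\mathbb C^k$*, Amer. J. Math. 122 (2000).
3. J.-Y. Briend, J. Duval, *Exposants de Liapounoff et distribution des points périodiques d'un endomorphisme de $\mathbb{CP}^k$*, Acta Math. 182 (1999).
4. J.-Y. Briend, J. Duval, *Deux caractérisations de la mesure d'équilibre d'un endomorphisme de $\mathbb P^k(\mathbb C)$*, Publ. Math. IHÉS 93 (2001).
5. X. Buff, A. L. Epstein, S. Koch, *Böttcher coordinates*, Indiana Univ. Math. J. 61 (2012), 1765–1799; arXiv:1104.2981.
6. T.-C. Dinh, N. Sibony, *Dynamics in several complex variables: endomorphisms of projective spaces and polynomial-like mappings*, in Lecture Notes in Math. 1998, Springer, 2010; arXiv:0810.0811.
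7. T.-C. Dinh, N. Sibony, *Equidistribution speed for endomorphisms of projective spaces*, Math. Ann. 347 (2010); arXiv:0901.3000.
8. D. Eisenbud, W. Neumann, *Three-dimensional link theory and invariants of plane curve singularities*, Ann. of Math. Studies 110, Princeton, 1985.
9. J. H. Hubbard, P. Papadopol, *Superattractive fixed points in $\mathbb C^n$*, Indiana Univ. Math. J. 43 (1994).
10. W. Hurewicz, H. Wallman, *Dimension theory*, Princeton, 1941.
11. C. McMullen, D. Sullivan, *Quasiconformal homeomorphisms and dynamics III*, Adv. Math. 135 (1998), 351–395.
12. J. Milnor, *Dynamics in one complex variable*, 3rd ed., Princeton, 2006.
13. J. Milnor, *Singular points of complex hypersurfaces*, Ann. of Math. Studies 61, Princeton, 1968.
14. K. Ueno, *Böttcher coordinates at superattracting fixed points of holomorphic skew products*, arXiv:1412.2202.
15. I. Yu. Vlasenko, *Topological invariants of equipotential foliation of the Green's function of the Julia set* (in Russian), Proc. Intern. Geom. Center 7 (2014), no. 4.
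16. X. Wang, *Conjugacy between polynomial basins*, arXiv:1301.0921.
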